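\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\stm}[1]{\medskip\noindent\textbf{Statement #1:}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Invariant tori and Doppler resonances in the averaging of differential equations with state-dependent delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
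\maketitle

\begin{abstract}
We prove an averaging theorem on the whole real line for equations with a state-dependent delay and fast periodic forcing. The equation is assumed continuous in time and $C^2$ in the state. A hyperbolic periodic orbit of the averaged equation continues to a unique $C^1$ invariant torus with the same stability, provided that the rate of change of the delay along the orbit is irrational at almost every time. Under the same condition, each orbit of a compact hyperbolic set without equilibria continues to a unique invariant cylinder. The arithmetic condition cannot be dropped. For smooth equations, if the rate equals a nonzero rational number on an interval, then $C^1$ convergence fails for a suitable forcing. In an example of this kind, a stable cycle turns into a horseshoe at all high frequencies. For smooth equations whose delay has finite type $k$ along the orbit, the tangents converge at the rate $\eps^{1/k}$, where $1/\eps$ is the forcing frequency, and this exponent is optimal for every $k\ge3$.
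\end{abstract}

\section{Introduction}

Delays that depend on the state occur in models of machining, population growth and feedback control. The survey \cite{HKWW} describes many of them, together with the basic theory. Their characteristic difficulty is that the delayed value of a solution is not a Lipschitz function of its history in the supremum norm: its derivative involves a past velocity. For autonomous equations this is overcome by working with $C^1$ histories \cite{Wa}, and the stability of a periodic orbit is then decided by its Floquet multipliers \cite{MPN}.

We consider such equations under fast periodic forcing,
\begin{equation}\label{forced}
\dot x(t)=f\bigl(t/\eps,\;x(t),\;x(t-r(x(t)))\bigr),
\end{equation}
and compare them with the averaged equation
\begin{equation}\label{avg}
\dot z(t)=f_0\bigl(z(t),\;z(t-r(z(t)))\bigr),\qquad f_0(x,y)=\frac1{2\pi}\int_0^{2\pi}f(\tau,x,y)\dd\tau .
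\end{equation}

For ordinary differential equations, averaging gives much more than an approximation on bounded intervals. A hyperbolic cycle of the averaged equation continues to an invariant torus \cite{BM,Ha}; see \cite{NP} for recent developments. Hale and Verduyn Lunel \cite{HVL} carried the qualitative theory of averaging to functional equations that are smooth on the space of continuous histories, which excludes \eqref{forced}. Approximation theorems for functional equations are found in \cite{LS,LW}, and higher order averaging for constant delays in \cite{SZ}. The persistence theorems of \cite{GLY,YGL} allow state-dependent delays, but concern small perturbations of equations without delay. The forcing in \eqref{forced} is not small.

Our starting point is the work of Mesquita, Oliveira and dos Reis \cite{MOR}. They establish a periodic averaging principle for measure equations with state-dependent delays, valid on a bounded interval of slow time. In their application to extremum seeking they then need uniqueness and exponential stability of a forced response. Such conclusions require averaging the differences of nearby solutions, which an estimate on the solutions themselves does not provide. Our aim is to find out when this can be done, and what survives for all time.

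The obstacle is visible in the linearization of \eqref{forced}, whose coefficient contains
\begin{equation}\label{product}
\partial_yf(t/\eps,\cdot,\cdot)\;\dot x\bigl(t-r(x(t))\bigr)\;r'(x(t)).
\end{equation}
Although $x$ is close to a solution $z$ of \eqref{avg}, its velocity oscillates with amplitude of order one. Put $\varrho(t)=r(z(t))$. The first factor in \eqref{product} has frequency $1/\eps$, and the second has the Doppler shifted frequency $(1-\dot\varrho)/\eps$. The mean of their product need not be the product of their means when $\dot\varrho$ is rational. We call this a \emph{Doppler resonance}. The results are as follows.
\begin{enumerate}[label=(\arabic*)]
\item Linearization and averaging commute along orbits on which $\dot\varrho$ is irrational almost everywhere. This holds uniformly in a neighborhood independent of $\eps$ (Theorem~\ref{thm:lin}).
\item Each orbit of a compact hyperbolic set of such orbits continues to a unique $C^1$ invariant cylinder, with the same stability (Theorem~\ref{thm:main}). A periodic orbit gives a torus (Corollary~\ref{cor:torus}).
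\item For smooth equations, a rational rate on an interval where $r'\ne0$ destroys (1) for a suitable forcing. If the rate is nonzero, it also destroys the $C^1$ convergence in (2) (Theorem~\ref{thm:conv} and Proposition~\ref{prop:nec}).
\item For smooth equations in which $\varrho'',\dots,\varrho^{(k)}$ have no common zero, the tangents converge at the rate $\eps^{1/k}$. An explicit oscillator shows that this is optimal and that phase locking occurs in frequency windows of the same order. With a resonant interval, the oscillator has a horseshoe (Theorem~\ref{thm:ex}).
\end{enumerate}
For analytic ordinary equations, the forcing can be removed up to an exponentially small term \cite{Ne}, so the effects in (4) are caused by the delay. They occur for arbitrarily small delay rates, and the usual restriction $\dot\varrho<1$ does not prevent them.

In the fast time, \eqref{forced} is a measure equation of the form considered in \cite{MOR}, with a delay of order $1/\eps$ and an integrator having a continuous density. We do not treat singular integrators; Remark~\ref{rem:atoms} shows that the torus theorem is false for integrators with jumps. Nor do we treat equilibria, which are resonant whenever $r'\neq0$ there.

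The fixed point and cone arguments of Section~\ref{sec:main} follow the pattern of classical hyperbolic theory \cite{HPS}. The stationary phase estimates are familiar from passage through resonance in two-frequency systems \cite{LM}. The example reduces to Zaslavsky's map \cite{Za}, whose chaos is of the kind studied for kicked limit cycles in \cite{WY}, and we obtain its horseshoe by the method of \cite{AA}. A different resonant Doppler effect, due to mode locking of a prescribed periodic delay, is described in \cite{MuOR}.

\medskip
\textbf{Preliminaries.} We use two standard results.

\begin{theorem}[Schauder--Tychonoff]\label{thm:ST}
A continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.
\end{theorem}

\begin{theorem}[{\cite[Chapter VIII, \S1]{St}}]\label{thm:vdc}
Let $k\ge2$. If $\Phi$ is smooth and real, $|\Phi^{(k)}|\ge\lambda>0$ on $[a,b]$, and $g\in C^1$, then
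\[
\Bigl|\int_a^be^{i\Phi}g\dd t\Bigr|\le C_k\lambda^{-1/k}\Bigl(|g(b)|+\int_a^b|g'|\dd t\Bigr).
\]
If $g\in C_c^\infty(\R)$, then $\int e^{i\lambda t^k}g(t)\dd t=c_kg(0)\lambda^{-1/k}+o(\lambda^{-1/k})$ as $\lambda\to\infty$, with $c_k\ne0$.
\end{theorem}

\section{The phase space and the secant equation}

Let $h>0$ and $\C=C([-2h,0],\R^n)$, with the supremum norm $\|\cdot\|$ and the usual notation $x_t(\theta)=x(t+\theta)$. It is convenient to use segments twice as long as the maximal delay. We assume throughout:
\begin{enumerate}[label=(H\arabic*)]
\item $f(\tau,x,y)$ is $2\pi$-periodic in $\tau$. It is continuous and bounded, together with its derivatives of orders one and two in $(x,y)$. We fix a bound $M$ for $|f|$.
\item $r\colon\R^n\to[0,h]$ is of class $C^2$, with bounded derivatives.
\end{enumerate}
Our results are local near a compact set, so boundedness can always be achieved by a cutoff. We call the data \emph{smooth} if $f$ and $r$ are $C^\infty$ with all derivatives bounded.

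A function is \emph{admissible} if it is Lipschitz with constant $M+1$. All initial histories are assumed admissible. For a function $x$ we write
\[
\phi(t)=t-r(x(t)),\qquad X(t)=\bigl(x(t),x(\phi(t))\bigr),
\]
and we define $\tilde\phi,\tilde X$ from $\tilde x$, and $Z$ from $z$, in the same way. For admissible functions,
\begin{equation}\label{lip}
|X(t)-\tilde X(t)|\le C\sup_{[t-h,t]}|x-\tilde x|.
\end{equation}
By Picard iteration and Gronwall's inequality, an admissible history therefore determines a unique solution for all later times. It depends continuously on the history, the initial time and $\eps$. A solution defined on $\R$ is called \emph{entire}. Since we shall translate time, we write $\tau=\tau_0+t/\eps$ for the fast variable. No constant depends on $\tau_0$.

Let $z$ be an entire solution of \eqref{avg} and $\varrho=r\circ z$. The first two derivatives of $z$ are bounded. Its variational equation is
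\begin{equation}\label{var}
\begin{gathered}
\dot w(t)=a_0(t)w(t)+b_0(t)w(t-\varrho(t)),\\
b_0=\partial_yf_0(Z),\qquad a_0=\partial_xf_0(Z)-b_0\,\dot z(t-\varrho)\,r'(z).
\end{gathered}
\end{equation}
We denote its evolution operators on $\C$ by $U(t,s)$. Note that $\dot z$ solves \eqref{var}.

\begin{definition}
An \emph{invariant set} is a set $\Lambda$ of entire solutions of \eqref{avg} that is invariant under translations and compact for locally uniform convergence.
\begin{enumerate}[label=(\alph*)]
\item $\Lambda$ is \emph{nonresonant} if, for each $z\in\Lambda$, the set
\[
\{t:\ r'(z(t))\ne0,\ \dot\varrho(t)\in\Q\}
\]
has Lebesgue measure zero.
\item For smooth data, $\Lambda$ has \emph{type $k$} if $\sum_{i=2}^k|\varrho^{(i)}(t)|>0$ for all $z\in\Lambda$ and all $t$.
\item $\Lambda$ is \emph{hyperbolic} if, for all $z\in\Lambda$ and all $t$, we have $\dot z_t\ne0$ and
\[
\C=E^s(t)\oplus\R\dot z_t\oplus E^u(t),
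\]
with the following properties. The projections commute with $U$ and are uniformly bounded. For $t\ge s$, the operator $U(t,s)$ maps $E^u(s)$ bijectively onto $E^u(t)$. The norms of $U(t,s)|_{E^s(s)}$ and $(U(t,s)|_{E^u(s)})^{-1}$ are at most $K_0e^{-\nu(t-s)}$, with $K_0,\nu>0$ independent of $z$.
\end{enumerate}
\end{definition}

By Floquet theory \cite[Chapter 8]{HVLbook}, the translates of a nonconstant periodic solution form a hyperbolic set if $1$ is an algebraically simple multiplier and no other multiplier has modulus one. Finite type implies nonresonance, because the level sets of $\dot\varrho$ are then discrete.

\begin{example}
A periodic orbit is nonresonant if $\varrho$ is analytic and nonconstant. Small cycles born in a Hopf bifurcation are nonresonant as well, provided that the delay feels the critical mode. Indeed, let the data be smooth and let $z^*$ be an equilibrium. Suppose that periodic solutions $p_\mu$ with bounded periods satisfy
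\[
(p_\mu-z^*)/\mu\to\operatorname{Re}(e^{i\omega t}v)
\]
locally uniformly as $\mu\to0$, where $\omega>0$ and $r'(z^*)v\ne0$. Repeated differentiation of \eqref{avg} gives convergence in $C^3$. Hence $(r\circ p_\mu-r(z^*))/\mu$ is $C^3$-close to a nonzero sinusoid, and $p_\mu$ has type $3$ for small $\mu$.
\end{example}

The first lemma needs no condition on resonances.

\begin{lemma}\label{lem:C0}
Fix $L>0$. Let $z$ be an entire solution of \eqref{avg}, let $x$ solve \eqref{forced} on $[0,L]$, and put $w=x-z$. Suppose that $\mu=\|w_0\|+\eps\le1$. Then, for $s,t\in[0,L]$:
\begin{enumerate}[label=\rm(\alph*)]
\item $|w(t)|\le C\mu$;
\item $|w(t)-w(s)|\le C\eps+C\mu|t-s|$;
\item if $|w(\theta)-w(\theta')|\le\alpha+\gamma|\theta-\theta'|$ on $[-2h,0]$, then
\[
\|w_t-U(t,0)w_0\|\le C(\eps+\alpha+\gamma\mu+\mu^2).
\]
\end{enumerate}
The constant $C$ depends only on $f$, $r$ and $L$.
\end{lemma}

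\begin{proof}
The function $X$ has a Lipschitz constant independent of $\eps$. Dividing $[s,t]$ into forcing periods and freezing $X$ on each of them gives
\begin{equation}\label{basic}
\Bigl|\int_s^t\bigl(f(\tau,X)-f_0(X)\bigr)\dd t'\Bigr|\le C\eps .
\end{equation}
Thus $w(t)-w(s)=\int_s^t(f_0(X)-f_0(Z))\dd t'+O(\eps)$. Now \eqref{lip} and Gronwall's inequality give (a), and then (b).

We have $\phi-(t-\varrho)=-r'(z)w+O(\mu^2)$. Consequently,
\[
x(\phi)-z(t-\varrho)=w(t-\varrho)-\dot z(t-\varrho)r'(z)w(t)+O(\eps+\alpha+\gamma\mu+\mu^2),
\]
where (b) and the hypothesis on $w_0$ were used to replace $w(\phi)$ by $w(t-\varrho)$. By Taylor's formula, $w$ satisfies the integral form of \eqref{var} up to an error of this size. Gronwall's inequality gives (c).
\end{proof}

Let $x,\tilde x$ be solutions of \eqref{forced} on $[0,L]$, and suppose that $x$ also solves it on $[-h,0]$. Their difference $w=\tilde x-x$ satisfies the \emph{secant equation}
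\begin{equation}\label{sec}
\dot w(t)=a(t)w(t)+b(t)w(\tilde\phi(t)).
\end{equation}
With $X^\lambda=(1-\lambda)X+\lambda\tilde X$ and $\phi^\lambda=(1-\lambda)\phi+\lambda\tilde\phi$, its coefficients are
\begin{gather*}
b=\int_0^1\partial_yf(\tau,X^\lambda)\dd\lambda,\qquad
a=\int_0^1\partial_xf(\tau,X^\lambda)\dd\lambda-bVR,\\
V=\int_0^1\dot x(\phi^\lambda)\dd\lambda,\qquad
R=\int_0^1r'\bigl((1-\lambda)x+\lambda\tilde x\bigr)\dd\lambda .
\end{gather*}
Indeed, $\tilde x(\tilde\phi)-x(\phi)=w(\tilde\phi)-VRw$. The coefficients are uniformly bounded. For $\tilde x=x$, equation \eqref{sec} is the variational equation of \eqref{forced} along $x$.

\section{Periodic averaging principle for the secant equation}

\begin{theorem}\label{thm:lin}
Let $\Lambda$ be an invariant set and $L,K>0$. Consider $z\in\Lambda$ and admissible functions $x,\tilde x$ on $[-2h,L]$ that solve \eqref{forced} on $[-h,L]$ and on $[0,L]$, respectively. Let $w$ be any solution of \eqref{sec} on $[0,L]$ whose Lipschitz constant on $[-h,0]$ is at most $K\|w_0\|$.
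\begin{enumerate}[label=\rm(\alph*)]
\item If $\Lambda$ is nonresonant, then for every $\eta>0$ there is $\delta>0$ such that
\begin{equation}\label{close}
\|w_t-U(t,0)w_0\|\le\eta\|w_0\|,\qquad 0\le t\le L,
\end{equation}
whenever $\eps\le\delta$ and both $x$ and $\tilde x$ are within $\delta$ of $z$ on $[-2h,L]$.
\item If the data are smooth, $\Lambda$ has type $k$, $\tilde x=x$, and $|x-z|\le K\eps$ on $[-2h,L]$, then \eqref{close} holds with $\eta=C\eps^{1/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[
\Theta=\sup_{0\le t\le L}\Bigl(\Bigl|\int_0^t(a-a_0)\Bigr|+\Bigl|\int_0^t(b-b_0)\Bigr|+|r(\tilde x(t))-\varrho(t)|\Bigr).
\]
The functions $w(t)$ and $w(t-\varrho(t))$ have bounds and Lipschitz constants at most $C\|w_0\|$ on $[0,L]$. Replace $w(\tilde\phi)$ by $w(t-\varrho)$ in \eqref{sec} and integrate by parts. This shows that $w$ satisfies the integral form of \eqref{var} up to an error $C\Theta\|w_0\|$. Hence \eqref{close} holds with $\eta=C\Theta$, and it remains to estimate $\Theta$.

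(a) By compactness of $\Lambda$, it suffices to show that $\Theta\to0$ along any sequence for which $\eps\to0$ and $x,\tilde x$ converge uniformly to a fixed $z\in\Lambda$. We omit the index of the sequence. For bounded functions, weak-$*$ convergence in $L^\infty(0,L)$ implies uniform convergence of the primitives.

We have $X^\lambda\to Z$ uniformly. As in \eqref{basic}, it follows that $b\rightharpoonup b_0$ and that the first term of $a$ converges weakly to $\partial_xf_0(Z)$. Moreover,
\[
\dot x(s)=f(\tau_0+s/\eps,Z(s))+o(1)\quad\text{on }[-h,L].
\]
With $\psi^\lambda=\tau_0+\phi^\lambda/\eps$, we obtain $bVR=\int_0^1G(t,\tau,\psi^\lambda)\dd\lambda+o(1)$, where
\begin{equation}\label{G}
G(t,\tau,\psi)=\partial_yf(\tau,Z(t))\,f\bigl(\psi,Z(t-\varrho(t))\bigr)\,r'(z(t)).
\end{equation}
The mean of $G$ over $(\tau,\psi)\in(\R/2\pi\Z)^2$ is $b_0\dot z(t-\varrho)r'(z)$, which is the required limit.

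The Fej\'er means of $G$ in $(\tau,\psi)$ converge uniformly, and their coefficients vanish where $r'(z)=0$. It is therefore enough to prove, for fixed $\lambda$ and integers $(j,l)\ne(0,0)$, that every weak limit $E$ of
\[
E_\eps(t)=\exp i\bigl(j\tau+l\psi^\lambda(t)\bigr)
\]
vanishes almost everywhere on $\{r'(z)\ne0\}$. For $l=0$ this is the Riemann--Lebesgue lemma.

Let $l\ne0$. Since $x$ and $\tilde x$ both solve \eqref{forced}, we have $\dot\phi^\lambda=1-r'(z)f(\tau,Z)+o(1)$. Integration over one forcing period gives
\[
\psi^\lambda(t+2\pi\eps)-\psi^\lambda(t)=2\pi\bigl(1-\dot\varrho(t)\bigr)+o(1)
\]
uniformly in $t$. Hence
\[
E_\eps(t+2\pi\eps)=e^{-2\pi il\dot\varrho(t)}E_\eps(t)+o(1).
\]
A translation by $2\pi\eps$ does not change a weak limit. Thus $(1-e^{-2\pi il\dot\varrho})E=0$ almost everywhere, and nonresonance gives the assertion.

(b) Now $X=Z+O(\eps)$ on $[-h,L]$. All contributions to $\Theta$ are $O(\eps)$, except for that of
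\[
bVR=G\bigl(t,\tau,\tau-r(x)/\eps\bigr)+O(\eps).
\]
Let $F(\tau,t)=\int_0^\tau(f(s,Z(t))-f_0(Z(t)))\dd s$, which is smooth and periodic in $\tau$. Define $\chi$ by
\begin{equation}\label{chi}
\frac{r(x(t))}\eps=\frac{\varrho(t)}\eps+r'(z(t))F(\tau,t)+\chi(t).
\end{equation}
The left side and the sum of the first two terms on the right both have derivative $\eps^{-1}r'(z)f(\tau,Z)+O(1)$. Hence $|\dot\chi|\le C$.

The function $G(t,\tau,\psi-r'(z(t))F(\tau,t))$ is smooth and has the same mean as $G$. Its Fourier coefficients $G_{jl}(t)$ in $(\tau,\psi)$ decay in $C^1$ faster than any power of $|j|+|l|$. We must sum, over $(j,l)\ne(0,0)$, the moduli of
\[
\int_0^tG_{jl}(s)e^{-il\chi(s)}\exp\frac{i\bigl((j+l)s-l\varrho(s)\bigr)}{\eps}\dd s .
\]
For $l=0$, integration by parts gives the bound $C\eps\|G_{j0}\|_{C^1}$.

All derivatives of the elements of $\Lambda$ are uniformly bounded. By compactness, $[0,L]$ can thus be cut into a bounded number of intervals, on each of which one of $|\varrho''|,\dots,|\varrho^{(k)}|$ has a uniform positive lower bound. For $l\neq0$, Theorem~\ref{thm:vdc} gives the bound $C\eps^{1/k}(1+|l|)\|G_{jl}\|_{C^1}$. Summation yields $\Theta\le C\eps^{1/k}$.
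\end{proof}

The next theorem shows that every rational rate is an actual obstruction, whatever the averaged equation may be.

\begin{theorem}\label{thm:conv}
Let $f_0$ and $r$ be smooth. Let $z$ be an entire solution of \eqref{avg} with $r'(z(0))\ne0$ and $\dot\varrho\equiv q\in\Q$ on an interval $[0,L]$. There are a smooth $f$ with average $f_0$ and a vector $\zeta\ne0$ with the following property. Let $\tau_0=0$, let $x=\tilde x$ and $w$ be as in Theorem~\ref{thm:lin}, and suppose that $|x-z|\le K\eps$ and $r(x(0))\in2\pi\eps\Z$. Then, for $0\le t\le L$,
\begin{equation}\label{defect}
w(t)-(U(t,0)w_0)(0)=-t\,\bigl(r'(z(0))w(0)\bigr)\zeta+O\bigl((t^2+\eps)\|w_0\|\bigr).
\end{equation}
In particular, the conclusion of Theorem~\ref{thm:lin}{\rm(a)} fails along $z$.
\end{theorem}

\begin{proof}
Let $e=r'(z(0))^T$, and choose an integer $l\ge1$ with $lq\in\Z$. Let $y_0$ and $y_1$ be the second components of $Z(0)$ and $Z(-\varrho(0))$. Choose $g\in C_c^\infty(\R^n,\R)$ with $g(y_0)=g(y_1)=0$ and $g'(y_0)e=1$. The function
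\[
c(\tau)=\cos\bigl((l-lq)\tau-|e|^2\sin l\tau\bigr)
\]
is $2\pi$-periodic and nonconstant. Denoting means by a bar, we can therefore choose a smooth periodic $B\colon\R\to\R^n$ such that
\[
\overline B=0,\qquad \zeta:=\overline c\,b_0(0)e+\overline{Bc}\ne0.
\]
Set $f(\tau,x,y)=f_0(x,y)+e\cos l\tau+B(\tau)g(y)$.

Formula \eqref{chi} holds with $|\dot\chi|\le C$, since its proof did not use the type. Here $F(\tau,0)=l^{-1}e\sin l\tau$. The condition on $r(x(0))$ therefore gives
\[
\cos l\bigl(\tau-r(x(t))/\eps\bigr)=c(\tau)+O(t).
\]
It follows from \eqref{G} that
\[
bVR=\bigl(b_0(0)+B(\tau)g'(y_0)\bigr)\bigl(\dot z(-\varrho(0))+c(\tau)e\bigr)e^T+O(t+\eps).
\]
Hence $\int_0^t(a-a_0)=-t\zeta e^T+O(t^2+\eps)$, while $\int_0^t(b-b_0)=O(\eps)$. Since $w$ is Lipschitz, \eqref{defect} follows.

For the last assertion, let $x$ be the solution with history $z_{-h}$ at time $-h$. Lemma~\ref{lem:C0} gives $|x-z|\le K\eps$. We have $r(z(0))>0$, because $r\ge0$ and $r'(z(0))\ne0$. Thus $r(x(0))/\eps$ is continuous in $\eps$ and tends to infinity, so it belongs to $2\pi\Z$ along a sequence $\eps\to0$. Apply \eqref{defect} with $w_0\equiv e$ and a small fixed $t>0$.
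\end{proof}

\section{Existence and uniqueness of invariant manifolds}\label{sec:main}

Let $\Lambda$ be hyperbolic and $z\in\Lambda$. Forced solutions drift along the orbit of $z$, so we first introduce a phase. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ be the inner product and the norm of $L^2(-2h,0)$. By compactness, $\|\dot z_\sigma\|_2^2\ge m>0$. Put
\[
\Gamma(\varphi,\sigma)=\langle\varphi-z_\sigma,\dot z_\sigma\rangle .
\]
Then $\partial_\sigma\Gamma=-\|\dot z_\sigma\|_2^2+\langle\varphi-z_\sigma,\ddot z_\sigma\rangle\le-m/2$ when $\varphi$ is close to $z_\sigma$. If $\varphi$ is close to $z_{\sigma_1}$, the function $\Gamma(\varphi,\cdot)$ therefore has exactly one zero $\sigma$ in a fixed neighborhood of $\sigma_1$. This zero is a $C^1$ function of $\varphi$, and
\begin{equation}\label{ift}
|\sigma-\sigma_1|\le C|\Gamma(\varphi,\sigma_1)|\le C\|\varphi-z_{\sigma_1}\|.
\end{equation}

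We say that a solution $x$ \emph{follows $z$ within $\delta$} on an interval if there is a continuous function $\sigma(t)$, its \emph{phase}, such that
\[
\|x_t-z_{\sigma(t)}\|\le\delta,\qquad\Gamma(x_t,\sigma(t))=0
\]
on that interval. Write $\Gamma(x_t,\sigma)=\int_{t-2h}^t(x(s)-z(s+\sigma-t))\cdot\dot z(s+\sigma-t)\dd s$. Its $t$-derivative at fixed $\sigma-t$ consists of boundary terms of size $O(\delta)$. For small $\delta$, implicit differentiation thus gives
\begin{equation}\label{speed}
\dot\sigma=1+O(\delta).
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $\Lambda$ be a nonresonant hyperbolic set of \eqref{avg}. There are positive constants $\delta,\delta',\eps_0,\gamma,C$ such that the following holds for all $z\in\Lambda$ and $0<\eps\le\eps_0$. Here ``follows'' means ``follows within $\delta$''.
\begin{enumerate}[label=\rm(\roman*)]
\item For each $(t_0,\sigma_0)\in\R^2$, exactly one entire solution $x$ of \eqref{forced} follows $z$ on $\R$ with $\sigma(t_0)=\sigma_0$. We write $W(t_0,\sigma_0)=x_{t_0}$.
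\item The map $W\colon\R^2\to\C$ is $C^1$ and $2\pi\eps$-periodic in $t$. It satisfies
\[
\|W(t,\sigma)-z_\sigma\|\le C\eps,\qquad\|\partial_\sigma W(t,\sigma)-\dot z_\sigma\|\le\eta_\eps,
\]
where $\eta_\eps\to0$ as $\eps\to0$. For smooth data and type $k$, one can take $\eta_\eps=C\eps^{1/k}$.
\item If a solution $x$ follows $z$ on $[t_0,\infty)$, then one of the entire solutions $x^*$ in {\rm(i)} satisfies
\[
\|x_t-x^*_t\|\le Ce^{-\gamma(t-t_0)}\|x_{t_0}-W(t_0,\sigma(t_0))\|,\qquad t\ge t_0 .
\]
\item If $E^u=\{0\}$ along $z$, every solution whose history at $t_0$ is within $\delta'$ of some $z_\sigma$ follows $z$ on $[t_0,\infty)$. If $E^u\ne\{0\}$, there are histories arbitrarily close to each $W(t_0,\sigma_0)$ whose solutions do not follow $z$ on $[t_0,\infty)$ with an initial phase near $\sigma_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translating $z$, we take the initial phase to be zero. Fix $L\ge2h+1$ with $K_0e^{-\nu L}\le1/8$, and write
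\[
z^j=z_{jL},\qquad\dot z^j=\dot z_{jL},\qquad U_j=U((j+1)L,jL).
\]
At the index $j$ we decompose $\varphi\in\C$ as $s+c\dot z^j+u$, where $s=\pi^s\varphi\in E^s(jL)$ and $u=\pi^u\varphi\in E^u(jL)$. We put
\[
|\varphi|=\max\{\|s\|,|c|,\|u\|\}.
\]
These norms are uniformly equivalent to $\|\cdot\|$. An element of $\R\dot z^j\oplus E^u(jL)$ is the image under $U_{j-1}$ of an element of comparable norm. Its Lipschitz constant is therefore at most $C$ times its norm.

We record a consequence of Lemma~\ref{lem:C0}. Start a solution at any time from $z^j+v$, where $|v(\theta)-v(\theta')|\le\alpha+\gamma_1|\theta-\theta'|$, and put $\mu=\|v\|+\eps$. After a time $T$ with $|T-L|\le1$, its segment is $z^{j+1}+y$, where
\begin{gather}
y=U_jv+(T-L)\dot z^{j+1}+\mathcal R,\notag\\
\|\mathcal R\|\le C\bigl(\eps+\alpha+\gamma_1\mu+\mu^2+|T-L|^2\bigr),\label{step}\\
|y(\theta)-y(\theta')|\le C_1\eps+C(\mu+|T-L|)|\theta-\theta'|.\label{modulus}
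\end{gather}
The constants in \eqref{modulus} do not depend on $\alpha$ or $\gamma_1$.

\stm1 \emph{There is an entire solution that follows $z$ within $C\eps$ and has $\sigma(t_0)=0$.}

Let $N$ be a large constant. Let $\mathcal K$ be the set of sequences $(v_j,T_j)_{j\in\Z}$ for which $z^j+v_j$ is admissible and
\begin{gather*}
\langle v_j,\dot z^j\rangle=0,\qquad\|\pi^sv_j\|\le N\eps,\qquad\|\pi^uv_j\|\le N\eps,\qquad|T_j-L|\le\eps^{2/3},\\
|v_j(\theta)-v_j(\theta')|\le C_1\eps+\eps^{1/2}|\theta-\theta'|.
\end{gather*}
These conditions imply $\|v_j\|\le CN\eps$. The set $\mathcal K$ is nonempty, convex and, by the Arzel\`a--Ascoli theorem, compact in the product topology.

Define times $t_j$ from $t_0$ by $t_{j+1}-t_j=T_j$. Let $z^{j+1}+y_{j+1}$ be the segment at $t_{j+1}$ of the solution that starts from $z^j+v_j$ at $t_j$. For $\eps$ small in terms of $N$, the remainder in \eqref{step} satisfies $\|\mathcal R_j\|\le C\eps$, with $C$ independent of $N$. Define $(v_j',T_j')$ by
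\begin{align*}
\pi^sv_j'&=\pi^sy_j,\qquad\qquad\langle v_j',\dot z^j\rangle=0,\\
\pi^uv_j'&=\pi^uv_j+(U_j|_{E^u})^{-1}\pi^u(v_{j+1}-y_{j+1})=(U_j|_{E^u})^{-1}\pi^u(v_{j+1}-\mathcal R_j),\\
T_j'&=T_j-\langle y_{j+1},\dot z^{j+1}\rangle/\|\dot z^{j+1}\|_2^2 .
\end{align*}
Both $\|\pi^sv_j'\|$ and $\|\pi^uv_j'\|$ are at most $N\eps/8+C\eps$, which is at most $N\eps$ for large $N$. By \eqref{step}, $|T_j'-L|\le CN\eps$.

The difference $v_j'-y_j$ lies in $\R\dot z^j\oplus E^u(jL)$, so its Lipschitz constant is $O(\eps^{2/3})$. The function $z^j+y_j$ has Lipschitz constant at most $M$, and $y_j$ satisfies \eqref{modulus}. Thus $(v_j',T_j')\in\mathcal K$ for small $\eps$.

The map is continuous, and Theorem~\ref{thm:ST} gives a fixed point. At this point $v_j$ and $y_j$ have the same stable and unstable components, and both are orthogonal to $\dot z^j$. Hence $v_j=y_j$, and the pieces form an entire solution. Lemma~\ref{lem:C0}(a) and \eqref{ift} provide a phase with $\sigma(t_j)=jL$ and the bound $C\eps$.

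\stm2 \emph{Invariant cones.}

Fix $\kappa\in(0,1)$ so small that
\begin{equation}\label{central}
\max\{\|s\|,\|u\|\}\le\kappa|\varphi|\quad\Longrightarrow\quad|\langle\varphi,\dot z^j\rangle|\ge\tfrac m2|\varphi|,
\end{equation}
and put $\eta=\kappa/32$. From now on, if $x$ follows $z$, the times $t_j$ are defined by $\sigma(t_j)=jL$. By \eqref{speed}, $t_{j+1}-t_j=L+O(\delta)$.

Let $w$ be either a solution of the variational equation along $x$, or a difference $\tilde x-x$ of solutions. Write $w^j=w_{t_j}=s_j+c_j\dot z^j+u_j$. Suppose that $x$ solves \eqref{forced} from time $t_j-h$ on. Suppose also that $w$ satisfies its equation from that time on, or that $w^j\in E^u(jL)$. In both cases the Lipschitz hypothesis of Theorem~\ref{thm:lin} holds with a fixed $K$.

By Lemma~\ref{lem:C0}(a) and Theorem~\ref{thm:lin}(a), there is $\delta_1>0$ such that
\begin{equation}\label{linstep}
|w^{j+1}-U_jw^j|\le\eta|w^j|,
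\end{equation}
provided that $\eps,\delta\le\delta_1$ and, in the case of a difference, $\|w^j\|\le\delta_1$. Replacing the elapsed time by $L$ costs $C\delta|w^j|$, which has been absorbed. Consequently,
\begin{gather*}
\|s_{j+1}\|\le\tfrac18\|s_j\|+\eta|w^j|,\qquad\|u_{j+1}\|\ge8\|u_j\|-\eta|w^j|,\\
|c_{j+1}-c_j|\le\eta|w^j|.
\end{gather*}
For $\kappa'\in\{\kappa/2,\kappa\}$ we claim that
\begin{align}
\|u_j\|\ge\kappa'|w^j|\ &\Longrightarrow\ \|u_{j+1}\|\ge\kappa'|w^{j+1}|\text{ and }\|u_{j+1}\|\ge5\|u_j\|,\label{cplus}\\
\|s_{j+1}\|\ge\kappa'|w^{j+1}|\ &\Longrightarrow\ \|s_j\|\ge\kappa'|w^j|\text{ and }\|s_j\|\ge5\|s_{j+1}\|.\label{cminus}
\end{align}
In the first case $\|u_{j+1}\|\ge7\|u_j\|$, whereas $\|s_{j+1}\|$ and $|c_{j+1}|$ are at most $2\|u_j\|/\kappa'$. In the second case $|c_j|$ and $\|u_j\|$ are at most $|w^{j+1}|+\eta|w^j|$, so
\[
|w^j|\le\max\{\|s_j\|,\,2\|s_{j+1}\|/\kappa'\}.
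\]
Hence $\|s_{j+1}\|\le\frac5{32}\|s_j\|+\frac18\|s_{j+1}\|$. Both claims follow.

\stm3 \emph{The solution in Statement 1 is unique.}

Let $x$ and $\tilde x$ follow $z$, with phases $\sigma$ and $\tilde\sigma$. Put $w=\tilde x-x$ and $\Delta_j=\tilde\sigma(t_j)-jL$. Then
\[
|\Delta_{j+1}-\Delta_j|\le C\delta,\qquad w^j=\Delta_j\dot z^j+O(\delta+\Delta_j^2).
\]
Call $j$ \emph{close} if $|\Delta_j|\le\Delta^*$. We choose $\Delta^*$ small and then $\delta$ much smaller. At a close index we have $\|w^j\|\le\delta_1$ and, by \eqref{ift}, $|\Delta_j|\le C|w^j|$.

Suppose that $j$ is close and $\max\{\|s_j\|,\|u_j\|\}\ge\kappa'|w^j|$. Then $|w^j|\le C(\delta+\Delta_j^2)$. As $\Delta^*$ is small, this gives $|\Delta_j|+|w^j|\le C\delta$, and so $j\pm1$ are close too. We can therefore iterate \eqref{cplus} and \eqref{cminus}. At a close index $j$, we obtain two facts.
\begin{enumerate}
\item[(U)] If both solutions follow $z$ for all later times and $\|u_j\|\ge\kappa'|w^j|$, then $w^j=0$. Otherwise the unstable components would grow exponentially while remaining $O(\delta)$.
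\item[(S)] If $\|s_j\|\ge\kappa'|w^j|$, then $\kappa'|w^i|\le\|s_i\|\le C\delta$ and $\|s_{i+1}\|\le\|s_i\|/5$ for all $i<j$, as far back as both solutions follow $z$ and Statement 2 applies. All these indices are close.
\end{enumerate}
If both solutions are entire and follow $z$ on $\R$, the hypothesis of (S) forces $w^i=0$ for all $i\le j$, and then $w\equiv0$. Thus two distinct entire solutions satisfy
\begin{equation}\label{thin}
\max\{\|s_j\|,\|u_j\|\}<\tfrac\kappa2|w^j|
\end{equation}
at every close index.

If the phases agree at $t_0$, then $\langle w^0,\dot z^0\rangle=0$. This contradicts \eqref{central} and \eqref{thin}, unless $w\equiv0$. We have proved (i) and the first bound in (ii). Uniqueness gives the periodicity of $W$. Together with the Arzel\`a--Ascoli theorem, it also shows that the entire solution depends continuously on $(t_0,\sigma_0)$, locally uniformly in time.

\stm4 \emph{The map $W$ is $C^1$ and satisfies the second bound in {\rm(ii)}.}

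Let $x^a$ be the entire solution with phase $a$ at $t_0$. Put $x=x^0$ and $w=x^a-x$. The two phase conditions give
\[
\langle w^0,\dot z^0\rangle=-a\,\partial_\sigma\Gamma(x^a_{t_0},a')
\]
for some $a'$ between $0$ and $a$. By \eqref{central} and \eqref{thin}, $|w^0|\le C|a|$ for small $a$.

At close indices $|w^j|=|c_j|$, and by \eqref{linstep} this quantity changes by a factor in $[1-\eta,1+\eta]$ at each step. Any fixed finite range of indices is close when $a$ is small, since $|\Delta_j|\le C|w^j|$ at close indices and $|\Delta_{j\pm1}-\Delta_j|\le C\delta$. Thus $|w^j|\le C|a|(1-\eta)^{-|j|}$ on that range.

The quotients $w/a$ solve \eqref{sec}. As $a\to0$, they have locally uniform limit points. Each limit point $v$ is an entire solution of the variational equation along $x$, and
\begin{equation}\label{tempered}
|v(t)|\le C\,2^{|t-t_0|/L},\qquad\langle v_{t_0},\dot z^0\rangle=-\partial_\sigma\Gamma(x_{t_0},0).
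\end{equation}
A solution with this growth has $|v^j|=O(3^{|j|})$. By \eqref{cplus} and \eqref{cminus}, it either vanishes identically or satisfies \eqref{thin} at every index. Applying this to the difference of two limit points, and using \eqref{central}, we see that $v$ is unique. Therefore $\partial_\sigma W(t_0,0)=v_{t_0}$ exists. The characterization \eqref{tempered} passes to limits, so $\partial_\sigma W$ is continuous.

The identity $W(t,\sigma(t))=x_t$ now shows that $\partial_tW=\dot x_t-\dot\sigma\,\partial_\sigma W$ exists and is continuous.

Since $x$ follows $z$ within $C\eps$, Theorem~\ref{thm:lin} gives \eqref{linstep} for $v$ with $\eta$ replaced by some $\eta'_\eps\to0$. In the smooth case of type $k$, we have $\eta'_\eps=C\eps^{1/k}$. Iterating the stable and unstable components yields
\[
\|\pi^sv^0\|+\|\pi^uv^0\|\le C\eta'_\eps\sum_{j\in\Z}8^{-|j|}|v^j|\le C\eta'_\eps .
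\]
The normalization in \eqref{tempered} reads $\langle v^0,\dot z^0\rangle=\|\dot z^0\|_2^2+O(\eps)$. Hence $\|v^0-\dot z^0\|\le C(\eta'_\eps+\eps)$, and (ii) is proved.

\stm5 \emph{Assertion {\rm(iii)} holds.}

Let $x$ follow $z$ on $[t_0,\infty)$. Statement 2 applies at all indices $j\ge1$. Let $x^{(j)}$ be the entire solution with phase $jL$ at $t_j$, and put $D=\|x_{t_0}-x^{(0)}_{t_0}\|$.

By Gronwall's inequality, $|x-x^{(0)}|\le CD$ on $[t_0-2h,t_1]$. Their phases at $t_1$ then differ by at most $CD$, by \eqref{ift}. Since $\partial_\sigma W$ is bounded, $\|x_{t_1}-x^{(1)}_{t_1}\|\le CD$.

Fix $j\ge1$ and put $w=x^{(j)}-x$. We have $\langle w^j,\dot z^j\rangle=0$. By \eqref{central} and (U), it follows that $\|s_j\|\ge\kappa|w^j|$. Then (S) gives
\[
\kappa|w^i|\le\|s_i\|\le5^{1-i}\|s_1\|,\qquad1\le i\le j .
\]
Apply \eqref{thin} to $x^{(j)}-x^{(1)}$ at time $t_1$, unless this difference is zero. We obtain
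\[
\kappa|w^1|\le\|s_1\|\le\tfrac\kappa2\bigl(|w^1|+CD\bigr)+CD .
\]
Thus $|w^i|\le C5^{-i}D$ for $1\le i\le j$.

The phases of $x^{(j)}$ at $t_1$ are within $CD$ of $L$. A subsequence therefore converges to an entire solution $x^*$ from (i), and $\|x_{t_i}-x^*_{t_i}\|\le C5^{-i}D$ for all $i\ge1$. Gronwall's inequality gives (iii) for $t\ge t_1$, with $\gamma=1/(L+1)$. For $t\in[t_0,t_1]$, use the bound \eqref{tempered}, based at $t_1$, to get $\|x^*_t-x^{(0)}_t\|\le CD$.

\stm6 \emph{Assertion {\rm(iv)} holds.}

Suppose that $E^u=\{0\}$. By \eqref{ift}, the given history has a phase, which we normalize to zero. As long as $x$ follows $z$, put $v_j=x_{t_j}-z^j$. Then $\|v_0\|\le C\delta'$, and $\|v_j\|\le C\|\pi^sv_j\|$ by orthogonality. Lemma~\ref{lem:C0}(a) and \eqref{ift} give
\[
\|x_t-z_{\sigma(t)}\|\le C(\|v_j\|+\eps)\quad\text{on }[t_j,t_{j+1}].
\]
For $j\ge1$, formulas \eqref{modulus} and \eqref{step} give
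\[
\|\pi^sv_{j+1}\|\le\tfrac18\|\pi^sv_j\|+C(\eps+\delta^2).
\]
Hence $\|x_t-z_{\sigma(t)}\|\le C(\delta'+\eps+\delta^2)$. This is at most $\delta/2$ if $\delta$ is small and $\delta',\eps_0$ are much smaller. The solution therefore follows $z$ forever.

If $E^u\ne\{0\}$, add a small nonzero element of $E^u(0)$ to $W(t_0,0)$. The resulting history is admissible, and Statement 2 applies from the index zero on. By (U), its solution cannot follow $z$ for all later times with a close initial phase.
\end{proof}

\begin{corollary}\label{cor:torus}
Assume {\rm(H1)} and {\rm(H2)}. Let $p$ be a nonresonant hyperbolic periodic solution of \eqref{avg}. There is a neighborhood $\mathcal N$ of its orbit in $\C$, independent of $\eps$, with the following properties for all small $\eps$.

The pairs $(t,x_t)$ belonging to entire solutions of \eqref{forced} that stay in $\mathcal N$ form a $C^1$ torus in $(\R/2\pi\eps\Z)\times\C$. It is the graph of the map $W$ in Theorem~\ref{thm:main}, and the motion on it is given by a doubly periodic scalar equation $\dot\sigma=1+O(\eps)$.

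If all nontrivial multipliers of $p$ lie inside the unit circle, the torus is exponentially stable and attracts every admissible history in $\mathcal N$, with asymptotic phase. Otherwise it is unstable.
\end{corollary}

\begin{proof}
Let $P$ be the minimal period. By forward uniqueness, $\sigma\mapsto p_\sigma$ is injective modulo $P$, and it is an immersion. On a small neighborhood $\mathcal N$ of this embedded circle, \eqref{ift} therefore defines a phase modulo $P$. Every solution that stays in $\mathcal N$ follows $p$. By uniqueness, $W$ is $P$-periodic in $\sigma$. Since the phase of $W(t,\sigma)$ is $\sigma$, its graph is an embedded torus. The other assertions follow from Theorem~\ref{thm:main} and \eqref{speed}.
\end{proof}

\begin{proposition}\label{prop:nec}
Let $f_0$ and $r$ be smooth, and let $z$ belong to a hyperbolic set. If $\dot\varrho$ equals a nonzero rational number $q$ on an interval, there is a smooth $f$ with average $f_0$ for which assertions {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:main} cannot both hold.
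\end{proposition}

\begin{proof}
We may assume that the interval starts at zero. Take $f$ from Theorem~\ref{thm:conv}, and suppose that (i) and (ii) hold. For small $\sigma\ge0$,
\[
r\bigl(W(0,\sigma)(0)\bigr)=\varrho(0)+q\sigma+O(\eps).
\]
By the intermediate value theorem, some $\sigma_0=O(\eps)$ makes this number a multiple of $2\pi\eps$. The corresponding solution $x$ is within $O(\eps)$ of $z$ on bounded intervals starting at $-2h$.

Differentiate with respect to the initial phase, using \eqref{sec}. We obtain a solution $w$ of the variational equation along $x$ with $w_0=\partial_\sigma W(0,\sigma_0)\to\dot z_0$. By \eqref{lip}, its Lipschitz constant on $[-h,0]$ is at most $C\|w_0\|$.

Fix a small $t>0$. By invariance, $w_t$ is a scalar multiple of $\partial_\sigma W(t,\sigma(t))$, which tends to $\dot z_t$. The scalar tends to one, since $w(0)\to\dot z(0)\ne0$. Thus $w(t)\to\dot z(t)$. As $U(t,0)\dot z_0=\dot z_t$, formula \eqref{defect} gives $tq\zeta=O(t^2)$. This is false for small $t$.
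\end{proof}

\begin{remark}
Consider a hyperbolic cycle of a smooth averaged equation. Suppose that $\varrho$ is analytic off a closed null set and is constant on no interval. Then the cycle is resonant exactly when $\dot\varrho$ is a nonzero rational constant on some interval. In this class, nonresonance is therefore necessary and sufficient for (i) and (ii) to hold for every forcing with the given average.
\end{remark}

\section{Application to a rapidly forced oscillator}

\subsection{Problem statement}

Fix a nonzero rational number $q=N/l$, with integers $N\ne0$ and $l\ge1$. Use coordinates $(1+\xi)e^{i\vartheta}$ near the unit circle of the plane, and let $v\in\mathbb C$. Consider
\begin{equation}\label{osc}
\begin{aligned}
\dot\vartheta&=\frac1{1+\alpha(\vartheta)\xi},\\
\dot\xi&=-\frac{\xi}{1+\alpha(\vartheta)\xi}+\beta(\vartheta)\operatorname{Im}\Bigl(e^{i(N-l)t/\eps}\,v\bigl(t-r(\vartheta)\bigr)\Bigr),\\
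\dot v&=-v+e^{ilt/\eps}.
\end{aligned}
\end{equation}
The functions $r>0$, $\alpha\ge0$ and $\beta\ge0$ are smooth and $2\pi$-periodic. Within a period, $\beta$ is supported in $(0,\pi)$ and $\alpha$ in $(\pi,2\pi)$. We normalize $\int_0^{2\pi}\alpha(\vartheta)e^{-\vartheta}\dd\vartheta=1$. After a cutoff, this is a smooth equation of the form \eqref{forced} in $\R^4$.

The averaged equation has the cycle $p$ given by $\vartheta=t$, $\xi=0$, $v=0$. Its variational equation is triangular, and its nontrivial multipliers equal $\lambda=e^{-2\pi}$. The cycle is thus hyperbolic and stable for every choice of $r$ and $\beta$. Along it, $\varrho(t)=r(t)$.

\subsection{The return map}

Every entire solution near the cycle has $v(t)=\eps(\eps+il)^{-1}e^{ilt/\eps}$. Let $t_j$ be the time at which $\vartheta=2\pi j$, and put $\xi_j=\xi(t_j)$.

On the first half of a turn, $\dot\vartheta=1$ and the equation for $\xi$ is linear. Integration gives
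\begin{equation}\label{kick}
e^\pi\xi(t_j+\pi)=\xi_j+\eps\operatorname{Im}\bigl(I_\eps e^{iNt_j/\eps}\bigr),
\end{equation}
where
\[
I_\eps=\frac1{\eps+il}\int_0^\pi e^\vartheta\beta(\vartheta)\,e^{il(q\vartheta-r(\vartheta))/\eps}\dd\vartheta .
\]
On the second half, ${\rm d}\xi/{\rm d}\vartheta=-\xi$ and ${\rm d}t/{\rm d}\vartheta=1+\alpha\xi$. Set
\[
s_j=\frac{Nt_j}\eps+\arg(NI_\eps),\qquad J_j=\frac{N\xi_j}\eps,\qquad K_\eps=|NI_\eps|,\qquad\Omega=\frac{2\pi N}\eps .
\]
The return map is then exactly
\begin{equation}\label{zas}
s_{j+1}=s_j+\Omega+J_j+K_\eps\sin s_j,\qquad J_{j+1}=\lambda(J_j+K_\eps\sin s_j).
\end{equation}
We regard it as a map of the cylinder $(\R/2\pi\Z)\times\R$. Its bounded orbits give entire solutions within $O(\eps)$ of the cycle. It has a fixed point with $s_{j+1}-s_j=2\pi m$, $m\in\Z$, precisely when the equation
\begin{equation}\label{fix}
K_\eps\sin s=(1-\lambda)(2\pi m-\Omega)
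\end{equation}
has a solution. The corresponding return time is $2\pi m\eps/N$.

\subsection{Chaos, phase locking and optimality of the rate}

\begin{theorem}\label{thm:ex}
Let $\mathcal I\subset(0,\pi)$ be an interval containing the support of $\beta$ in $(0,\pi)$. The following holds for all small $\eps$.
\begin{enumerate}[label=\rm(\alph*)]
\item Suppose that $r'=q$ on $\mathcal I$ and $|q|\int_0^\pi e^\vartheta\beta\dd\vartheta>16$. Then \eqref{zas} has a compact invariant set on which it is conjugate to the full shift on two symbols. No torus as in Corollary~\ref{cor:torus} exists.
\item Suppose that the cycle has type $k\ge3$ and that, on $\mathcal I$,
\[
r(\vartheta)=r_*+q\vartheta+c_*(\vartheta-\vartheta_*)^k,
\]
with $c_*\ne0$, $\vartheta_*\in\mathcal I$ and $\beta(\vartheta_*)>0$. Then, for some $c>0$,
\[
\sup_{t,\sigma}\|\partial_\sigma W(t,\sigma)-\dot p_\sigma\|\ge c\,\eps^{1/k}.
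\]
The Lipschitz constant of $\partial_\sigma W$ in $\sigma$ tends to infinity as $\eps\to0$. Moreover, \eqref{zas} has an asymptotically stable fixed point whenever $\operatorname{dist}(N/\eps,\Z)\le c\,\eps^{1/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $K_\eps\to|q|\int_0^\pi e^\vartheta\beta\dd\vartheta$, so $K_\eps\ge16$ for small $\eps$. Write $\Omega=2\pi m+\Omega_0$ with $|\Omega_0|\le\pi$, and put $s_j=2\pi mj+y_j$. Elimination of $J_j$ turns \eqref{zas} into
\[
K_\eps\sin y_j=\mathcal L_j(y):=y_{j+1}-(1+\lambda)y_j+\lambda y_{j-1}-(1-\lambda)\Omega_0 .
\]
Fix a sequence $(e_j)\in\{0,1\}^{\Z}$. On the set of sequences with $|y_j-\pi e_j|\le\pi/6$ for all $j$, we have $|\mathcal L_j|<8$. The map
\[
y_j\longmapsto\pi e_j+(-1)^{e_j}\arcsin\bigl(\mathcal L_j(y)/K_\eps\bigr)
\]
therefore preserves this set. Its Lipschitz constant in $\ell^\infty$ is at most $(2+2\lambda)/(8\sqrt3)<1$.

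Its unique fixed point gives a bounded orbit of \eqref{zas}, with $J_j=\lambda(y_j-y_{j-1}-\Omega_0)$. The orbit depends continuously on $(e_j)$ in the product topology. It also determines $(e_j)$, and the correspondence commutes with the shift. This is the asserted conjugacy.

Equation \eqref{fix} is solvable for at least two integers $m$. Hence there are entire solutions within $O(\eps)$ of the cycle that have different mean angular velocities. On a torus as in Corollary~\ref{cor:torus} this is impossible, since all solutions of its scalar equation have the same rotation number.

(b) By Theorem~\ref{thm:vdc}, $|I_\eps|$ is asymptotic to a positive multiple of $\eps^{1/k}$. Denote the supremum in the statement by $\eta$. By Theorem~\ref{thm:main}, the torus can be written as $\xi=g(t,\vartheta)$, where $g$ is $C^1$ and $2\pi\eps$-periodic in $t$, and
\[
|g|\le C\eps,\qquad|\partial_\vartheta g|\le C(\eta+\eps).
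\]
At $\vartheta=0$ and $\vartheta=\pi$, invariance reads $\partial_tg+\partial_\vartheta g=-g$. The oscillations of $g(\cdot,0)$ and $g(\cdot,\pi)$ are thus at most $C\eps(\eta+\eps)$. By \eqref{kick}, however, the function $e^\pi g(t+\pi,\pi)-g(t,0)$ has oscillation $2\eps|I_\eps|$. Hence $\eta\ge c\eps^{1/k}$.

Let $\ell$ be the Lipschitz constant in $\sigma$ of $\partial_\sigma W-\dot p_\sigma$. Taylor's formula and the bound $\|W-p_\sigma\|\le C\eps$ give $\eta\le C\eps/a+\ell a$ for every $a>0$. Therefore $\ell\ge c\eps^{2/k-1}\to\infty$.

Finally, suppose that $|\Omega-2\pi m|\le K_\eps/2$. Then \eqref{fix} has a solution with $\cos s<0$. At this fixed point the Jacobian has determinant $\lambda$ and trace $1+\lambda+K_\eps\cos s$. For small $\eps$, both eigenvalues lie inside the unit circle.
\end{proof}

Functions $r$ as in (b) exist for every $k\ge3$: extend the given polynomial periodically, and perturb it away from $\mathcal I$ so that $r''$ has only simple zeros there. In (a), the delay can be chosen with $|r'|\le2|q|$, and $q$ can be as small as we wish.

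\begin{remark}\label{rem:atoms}
An integrator with jumps can destroy the torus even without resonance. Let $H_\eps(t)=\eps\lceil t/\eps\rceil$ and $r(\vartheta)=2-\cos\vartheta$. With $\beta\not\equiv0$ as above and $v$ real, consider the measure equation
\begin{gather*}
{\rm d}\vartheta={\rm d}t,\qquad{\rm d}v=-(1+v)\dd t+{\rm d}H_\eps,\\
{\rm d}\xi=-\xi\dd t+\beta(\vartheta)\,v(t-r(\vartheta))\dd H_\eps .
\end{gather*}
The averaged equation has a stable hyperbolic cycle of type $3$. The bounded solution $v_\eps$ of the second equation is $\eps$-periodic and jumps upward at the points of $\eps\Z$. The bounded solution with $\vartheta(0)=\sigma$ has
\[
\xi(0)=\eps\sum_{j<0}e^{j\eps}\,\beta(\sigma+j\eps)\,v_\eps\bigl(-r(\sigma+j\eps)\bigr).
\]
Since $r'>0$ on the support of $\beta$, all jumps of the terms, as functions of $\sigma$, are downward. Some are nonzero when $\eps$ is small, and they cannot cancel. The entire solutions near the cycle therefore form a discontinuous graph.
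\end{remark}

\section{Conclusions}

For the equations considered here, the passage from averaging on bounded intervals to the persistence of invariant manifolds depends on the rate of change of the delay. If this rate is irrational almost everywhere along a hyperbolic set, the direct and the delayed oscillations decorrelate, and every orbit continues to a unique $C^1$ invariant manifold with the same stability. Isolated passages through rational rates are harmless for persistence, but they can slow the convergence of the tangents to $\eps^{1/k}$ and lock the oscillator to the forcing. A rational rate held over an interval can turn a stable cycle into a horseshoe at every high frequency.

Two cases are left open by our arguments. One is that of resonant sets of positive measure with empty interior. The other is that of continuous singular integrators, which lie between the hypotheses of Theorem~\ref{thm:main} and the example of Remark~\ref{rem:atoms}.

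\begin{thebibliography}{99}

\bibitem{AA} S. Aubry and G. Abramovici, Chaotic trajectories in the standard map. The concept of anti-integrability, \emph{Physica D} 43 (1990), 199--219.

\bibitem{BM} N. N. Bogoliubov and Y. A. Mitropolsky, \emph{Asymptotic Methods in the Theory of Non-linear Oscillations}, Gordon and Breach, 1961.

\bibitem{GLY} J. Gimeno, R. de la Llave and J. Yang, Persistence of hyperbolic solutions of ODE's under functional perturbations: applications to the motion of relativistic charged particles, preprint, 2024.

\bibitem{Ha} J. K. Hale, Integral manifolds of perturbed differential systems, \emph{Ann. of Math.} 73 (1961), 496--531.

\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, Averaging in infinite dimensions, \emph{J. Integral Equations Appl.} 2 (1990), 463--494.

\bibitem{HVLbook} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

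\bibitem{HKWW} F. Hartung, T. Krisztin, H.-O. Walther and J. Wu, Functional differential equations with state-dependent delays: theory and applications, in \emph{Handbook of Differential Equations: Ordinary Differential Equations}, vol.~3, Elsevier, 2006, 435--545.

\bibitem{HPS} M. W. Hirsch, C. C. Pugh and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{LS} M. Lakrib and T. Sari, Averaging results for functional differential equations, \emph{Siberian Math. J.} 45 (2004), 311--320.

\bibitem{LW} B. Lehman and S. P. Weibel, Fundamental theorems of averaging for functional differential equations, \emph{J. Differential Equations} 152 (1999), 160--190.

\bibitem{LM} P. Lochak and C. Meunier, \emph{Multiphase Averaging for Classical Systems}, Springer, 1988.

\bibitem{MPN} J. Mallet-Paret and R. D. Nussbaum, Stability of periodic solutions of state-dependent delay-differential equations, \emph{J. Differential Equations} 250 (2011), 4085--4103.

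\bibitem{MOR} J. G. Mesquita, T. R. Oliveira and H. C. dos Reis, Slow and fast dynamics in measure functional differential equations with state-dependent delays through averaging principles and applications to extremum seeking, arXiv:2412.20362.

\bibitem{MuOR} D. M\"uller, A. Otto and G. Radons, Resonant Doppler effect in systems with variable delay, \emph{Phil. Trans. R. Soc. A} 377 (2019), 20180119.

\bibitem{Ne} A. I. Neishtadt, The separation of motions in systems with rapidly rotating phase, \emph{J. Appl. Math. Mech.} 48 (1984), 133--139.

\bibitem{NP} D. D. Novaes and P. C. C. R. Pereira, Weakly normally hyperbolic invariant tori: persistence and an averaging principle, arXiv:2608.00812.

\bibitem{SZ} J. M. Sanz-Serna and B. Zhu, Word-series high-order averaging of highly oscillatory differential equations with delay, arXiv:1906.06944.

\bibitem{St} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

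\bibitem{Wa} H.-O. Walther, The solution manifold and $C^1$-smoothness for differential equations with state-dependent delay, \emph{J. Differential Equations} 195 (2003), 46--65.

\bibitem{WY} Q. Wang and L.-S. Young, Strange attractors in periodically-kicked limit cycles and Hopf bifurcations, \emph{Comm. Math. Phys.} 240 (2003), 509--529.

\bibitem{YGL} J. Yang, J. Gimeno and R. de la Llave, Persistence and smooth dependence on parameters of periodic orbits in functional differential equations close to an ODE or an evolutionary PDE, \emph{J. Differential Equations} 338 (2022), 76--127.

\bibitem{Za} G. M. Zaslavsky, The simplest case of a strange attractor, \emph{Phys. Lett. A} 69 (1978), 145--147.

\end{thebibliography}

\end{document}
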